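# The parametric variational principle for variational inequalities: a short proof in reflexive spaces and a counterexample in non-reflexive ones

Claude

*Autonomous unpublished manuscript*

**Abstract** Georgiev stated a Borwein–Preiss principle for monotone variational inequalities with a parameter in Fréchet smooth Banach spaces. We show that this statement, with the usual non-negative weights, is valid in such a space if and only if the space is reflexive. The proof of the positive part is short and uses neither multivalued mappings nor Michael's selection theorem. It also gives the full conclusion in non-reflexive Fréchet smooth spaces, provided that approximate solvability is assumed for the perturbed operators.

**Keywords** Variational inequality · Monotone operator · Smooth variational principle · Partition of unity · Reflexivity

## 1 Preliminaries

Let $Y$ be a non-empty closed convex subset of a real Banach space $E$. Let $A:Y\to E^*$ be monotone and continuous on finite dimensional subsets of $Y$. A point $z\in Y$ solves the variational inequality $(A,Y)$ if

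$$\langle A(z),z-y\rangle\le 0\qquad\forall y\in Y.\tag{1}$$

By the classical existence theorem, there is a solution whenever $Y$ is weakly compact [13, Ch. III, Theorem 1.4]. Georgiev [9] proposed to replace compactness by approximate solvability:

$$\inf_{z\in Y}\sup_{y\in Y}\langle A(y),z-y\rangle=0.\tag{2}$$

His main theorem [9, Theorem 2.1] concerns operators that depend on a parameter and satisfy (2), in a space that is Fréchet smooth (the norm is Fréchet differentiable away from $0$). It asserts that near every continuous family of approximate solutions there is a continuous family of exact solutions of a perturbed inequality. The perturbation is the derivative of a convex combination of functions $\|\cdot-a\|^p$, as in the Borwein–Preiss principle [2]. Related parametric principles for convex functions are in [6, 8, 15].

That statement cannot be proved in its published generality, because it is false. The induction in [9] applies (2) to the perturbed operators (see Case 2 of the Claim there), although (2) is assumed only for the original one. In Section 3 we give a counterexample in every non-reflexive Fréchet smooth space.

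Our main aim is a simple proof of what remains true. In Section 2 we obtain the whole conclusion in every reflexive Fréchet smooth space, for bounded or unbounded $Y$, without assuming (2). The same proof works in every Fréchet smooth space if (2) is required of the perturbed operators.

We keep the iteration of [2] as adapted in [9], including its weights and the idea of testing between two consecutive iterates. The simplification is to leave the perturbation $\varphi$ undifferentiated until the last line. We work with

$$f(z,y)=\langle A(y),z-y\rangle+\varphi(z)-\varphi(y),\tag{3}$$

the expression familiar from mixed variational inequalities [7, Ch. II]. It is convex in $z$. Unlike an expression containing $\nabla\varphi(y)$, it is also plainly stable when the centres of the perturbation move. Each iterate therefore comes from a single partition of unity, as in Browder's selection argument [3] (compare the continuous $\varepsilon$-minimizers of [8]). The lower semicontinuity claim, Michael's theorem and the final argument by contradiction in [9] all become unnecessary.

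## 2 Main result

Throughout, $E$ is Fréchet smooth, $Y\subset E$ is non-empty, closed and convex, $X$ is a paracompact Hausdorff space, and $p>1$. A *penalty* is a non-empty finite sum $\varphi=\sum_k c_k\|\cdot-a_k\|^p$ with $c_k>0$ and $a_k\in Y$. Penalties are convex, continuously differentiable and of superlinear growth.

**Theorem 2.1** *Let $A:X\times Y\to E^*$. Suppose that each $A(x,\cdot)$ is monotone and continuous on finite dimensional subsets of $Y$, and that $\{A(\cdot,y):y\in Y\}$ is equi-continuous. Suppose also that $E$ is reflexive or, more generally, that*

$$\inf_{z\in Y}\sup_{y\in Y}\big[\langle A(x,y),z-y\rangle+\varphi(z)-\varphi(y)\big]=0\quad\text{for all }x\in X\text{ and all penalties }\varphi.\tag{4}$$

*Let $\varepsilon,\lambda>0$, and let $y_0:X\to Y$ be continuous with*

$$\langle A(x,y),y_0(x)-y\rangle\le\varepsilon\qquad\forall x\in X,\ y\in Y.\tag{5}$$

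*Then there are weights $\mu_n>0$ and continuous mappings $y_n:X\to Y$, converging uniformly to a continuous $v:X\to Y$, such that*

$$\Big\langle\Big(A+\frac{\varepsilon}{\lambda^p}\Gamma\Big)(x,v(x)),\,v(x)-y\Big\rangle\le0\qquad\forall x\in X,\ y\in Y,\tag{6}$$

$$\|v(x)-y_0(x)\|<\lambda\qquad\forall x\in X,\tag{7}$$

*where*

$$\Gamma(x,y)=\nabla_y\sum_{n=0}^\infty\mu_n\|y-y_n(x)\|^p,\qquad\sum_{n=0}^\infty\mu_n=1.\tag{8}$$

The statement in [9] has the same conclusion. In place of reflexivity or (4), it assumes that every $A(x,\cdot)$ satisfies (2).

*Proof* We first assume (4), and check at the end that reflexivity implies it. Dividing $A$ by $\varepsilon$ and the norm by $\lambda$, we may take $\varepsilon=\lambda=1$.

For $q\in(0,1)$ put $t=1-q$ and $K=q(1+q)/\big(t^2(1-t^p)\big)$. Since $K\to1/p<1$ as $q\to0$, we can fix $q$ so that

$$\sum_{n=0}^\infty(Kq^n)^{1/p}<1.\tag{9}$$

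Let $\mu_n=tq^n$. Once $y_0,\dots,y_{n-1}$ are known, put

$$\varphi_n(x,y)=\sum_{k<n}\mu_k\|y-y_k(x)\|^p,\qquad f_n(x,z,y)=\langle A(x,y),z-y\rangle+\varphi_n(x,z)-\varphi_n(x,y).$$

The function $f_n$ is convex in $z$ and vanishes when $z=y$.

**Step 1: the iterates.** We construct continuous $y_n:X\to Y$ with

$$f_n(x,y_n(x),y)\le q^{2n}\qquad\forall x\in X,\ y\in Y.\tag{10}$$

For $n=0$ this is (5). Let $n\ge1$ and $\xi\in X$. By (4) there is $z=z_\xi\in Y$ with $f_n(\xi,z,\cdot)\le q^{2n}/2$ on $Y$. Monotonicity gives

$$f_n(x,z,y)\le\|A(x,z)\|\,\|z-y\|+\varphi_n(x,z)-\mu_0\|y-y_0(x)\|^p.$$

As $p>1$, the right side is negative for all $x$ near $\xi$ and all $y$ outside a fixed ball. For $y\in Y$ inside that ball, $f_n(x,z,y)\to f_n(\xi,z,y)$ uniformly as $x\to\xi$, by equi-continuity and because $\|\cdot\|^p$ is Lipschitz on bounded sets. Hence $f_n(x,z_\xi,\cdot)\le q^{2n}$ on $Y$ for all $x$ in an open neighbourhood $U_\xi$ of $\xi$.

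Take a locally finite partition of unity $\{\theta_\xi\}$ subordinate to $\{U_\xi\}$, and set $y_n(x)=\sum_\xi\theta_\xi(x)z_\xi$. Convexity in $z$ gives (10).

**Step 2: convergence.** Fix $x$, and write $a=y_n(x)$, $b=y_{n+1}(x)$ and $y=qa+tb$. Since $\|y-a\|=t\|b-a\|$,

$$f_{n+1}(x,b,y)=f_n(x,b,y)+\mu_n(1-t^p)\|b-a\|^p.$$

By convexity and (10),

$$0=f_n(x,y,y)\le qf_n(x,a,y)+tf_n(x,b,y)\le q^{2n+1}+q^{2n+2}-t\mu_n(1-t^p)\|b-a\|^p.$$

This says that $\|y_{n+1}(x)-y_n(x)\|^p\le Kq^n$. By (9), the $y_n$ converge uniformly to a continuous $v:X\to Y$ satisfying (7).

**Step 3: the limit.** Fix $x$, and write $v=v(x)$ and $\psi=\sum_{k\ge0}\mu_k\|\cdot-y_k(x)\|^p$. The centres $y_k(x)$ are bounded, so this series and the series of its derivatives converge uniformly on bounded sets. Thus $\psi$ is differentiable, and letting $n\to\infty$ in (10) gives

$$\langle A(x,y),v-y\rangle+\psi(v)-\psi(y)\le0\qquad\forall y\in Y.$$

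Following Minty's device, replace $y$ by $v+s(y-v)$, divide by $s$ and let $s\downarrow0$. We obtain $\langle A(x,v)+\nabla\psi(v),v-y\rangle\le0$, which is (6).

**Reflexivity implies (4).** Fix $x$ and a penalty $\varphi$, omit $x$ from the notation, and define $f$ by (3). By monotonicity and convexity,

$$f(z,y)\le\langle(A+\nabla\varphi)(z),z-y\rangle.\tag{11}$$

Fix $a\in Y$, and choose $R>0$ so that $f(z,a)>0$ whenever $\|z-a\|\ge R$. The classical theorem gives a solution $z$ of the inequality for $A+\nabla\varphi$ on the weakly compact set $\{y\in Y:\|y-a\|\le R\}$. By (11), $f(z,a)\le0$, so $\|z-a\|<R$. Every segment from $z$ to a point of $Y$ therefore begins inside this set, and so $z$ solves $(A+\nabla\varphi,Y)$. Now (11) gives $\sup_{y\in Y}f(z,y)=0$. □

**Remark 2.2** Condition (4) also holds in two standard situations in non-reflexive spaces. The first is when $Y$ is weakly compact, by the last paragraph of the proof. The second is when each $A(x,\cdot)$ is the gradient of a convex function $g$. Then $f(z,y)\le(g+\varphi)(z)-(g+\varphi)(y)$, and $g+\varphi$ is bounded below on $Y$, so its approximate minimizers give (4). This covers the motivating example $A=\nabla\|\cdot\|$ of [9].

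**Remark 2.3** Condition (4) is equivalent to requiring (2) for all the operators $A(x,\cdot)+\nabla\varphi$, which is the assumption missing from the induction in [9]. This equivalence is not used in our theorems, but we include its proof.

Omit $x$. One direction follows from $\langle(A+\nabla\varphi)(y),z-y\rangle\le f(z,y)$. For the other, let $0<s\le1/2$ and choose $z=z_s\in Y$ with $\langle(A+\nabla\varphi)(y),z-y\rangle\le s^2$ for all $y\in Y$. Testing at $w=z+s(y-z)$ and using monotonicity, we get

$$\langle A(y),z-y\rangle\le s+\langle\nabla\varphi(w),y-z\rangle.$$

Multiplying by $1-s$ and using the convexity of $\varphi$ gives $f(w,y)\le s$. Applied to one fixed $y$, this shows that the points $z_s$ are bounded. The displayed inequality also gives

$$f(z,y)\le s+\langle\nabla\varphi(w),y-z\rangle+\varphi(z)-\varphi(y).$$

Here $\|\nabla\varphi(w)\|\le C(1+s\|y\|)^{p-1}$, with $C$ independent of $s$ and $y$. So for small $s$ the right side is negative when $y$ lies outside a ball independent of $s$. Inside that ball, convexity bounds it by $s+\langle\nabla\varphi(w),w-z\rangle+\varphi(z)-\varphi(w)$, which is $O(s)$ uniformly in $y$. This proves (4).

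## 3 Application to a characterization of reflexivity

We now show that (2) cannot replace (4), even when $X$ is a single point. The weights in (8) are understood to be non-negative, as they are in [2] and in the construction in [9]. This is what guarantees that $\Gamma$ is monotone.

We use James's theorem [12] (see also [14]) in the following form. If $E$ is not reflexive, there are vectors $u_i\in E$ with $\|u_i\|\le1$ and a bounded sequence $h_j\in E^*$ ($i,j\ge0$) such that

$$h_j(u_i)=1\quad(j\le i),\qquad h_j(u_i)=0\quad(j>i).\tag{12}$$

The operator below is Gossez's skew matrix $\operatorname{sign}(i-j)$ [10], placed on these sequences. Bueno and Svaiter [4] used that matrix in $c_0$. Bauschke, Borwein, Wang and Yao [1] used related operators in further spaces, including James's space, and obtained failures of the Brøndsted–Rockafellar property. Here we take the domain to be a long thin cone. Its vertex solves the inequality, which ensures (2), but lies far from $y_0$.

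**Theorem 3.1** *Let $E$ be Fréchet smooth and not reflexive. Let $p>1$, $\varepsilon=1$ and $\lambda=8p\,3^{p-1}$. Then there are a bounded closed convex set $Y\subset E$, a point $y_0\in Y$ and a monotone operator $A:Y\to E^*$, continuous on finite dimensional subsets, with the following properties.*

*(a) Conditions (2) and (5) hold.*

*(b) No $v\in Y$ satisfies both (6) and (7), whatever centres $y_n\in Y$ and weights $\mu_n\ge0$ are used in (8).*

*Proof* Take sequences as in (12) and put $e=u_0/\|u_0\|$, so that $h_j(e)=0$ for $j\ge1$. Define

$$w_i=2\lambda e+u_i\quad(i\ge1),\qquad Y=\overline{\operatorname{conv}}\{0,w_1,w_2,\dots\},\qquad y_0=w_1.$$

Every $y\in Y$ satisfies

$$1\ge h_1(y)\ge h_2(y)\ge\cdots,\qquad h_j(y)\to0,\qquad\|y-2\lambda h_1(y)e\|\le h_1(y).\tag{13}$$

Indeed, these conditions hold at $0$ and at each $w_i$, and they define a closed convex set because $(h_j)$ is bounded. In particular, $\operatorname{diam}Y\le2\lambda+2\le3\lambda$. Put

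$$A(y)=h_1(y)\,h_1-\sum_{j=1}^\infty\big(h_j(y)-h_{j+1}(y)\big)(h_j+h_{j+1}).$$

By (13) the series converges absolutely for $y\in Y$. It therefore defines a linear map on the linear span of $Y$, and this map is continuous on finite dimensional subsets. For $y$ in the span, telescoping gives

$$\langle A(y),y\rangle=0,\qquad\langle A(y),w_n\rangle=h_n(y)+h_{n+1}(y)-h_1(y).\tag{14}$$

The first identity shows that $A$ is monotone and that (2) holds, with the infimum attained at $z=0$. Moreover, $\langle A(y),y_0-y\rangle=h_2(y)\le1$ on $Y$. This proves (a).

Suppose that $v\in Y$ satisfies (6) and (7), and put $m=h_1(v)$. By (13),

$$\lambda>\|v-w_1\|\ge2\lambda(1-m)-2,$$

so $m>1/4$. The points $mw_n$ belong to $Y$, and $\|v-mw_n\|\le2m$ by (13). Also $\|\Gamma(v)\|\le p(3\lambda)^{p-1}$, so $\|\lambda^{-p}\Gamma(v)\|\le1/8$. Taking $y=mw_n$ in (6) and using (14), we find

$$m\big(m-h_n(v)-h_{n+1}(v)\big)=\langle A(v),v-mw_n\rangle\le\frac m4.$$

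Letting $n\to\infty$ gives $m\le1/4$, a contradiction. □

Non-reflexive Fréchet smooth spaces exist: every space with separable dual, such as $c_0$, has an equivalent Fréchet smooth norm [5, Ch. II]. Theorems 2.1 and 3.1 together give the following.

**Corollary 3.2** *The statement of [9, Theorem 2.1], with non-negative weights $\mu_n$, is valid in a Fréchet smooth Banach space $E$ if and only if $E$ is reflexive.*

**Remark 3.3** Requiring $A$ to be a bounded linear monotone operator on all of $E$ does not rescue the general statement. Let $J$ be James's space [11], in which the vectors $s_i=e_1+\dots+e_i$ and the coordinate functionals $e_i^*$ are bounded. The space $E=\mathbb R\times J\times J^*$ has separable dual. For $i,j\ge1$ put

$$u_i=(0,s_i,e_i^*),\qquad h_j(r,a,a^*)=e_j^*(a).$$

Give $E$ an equivalent Fréchet smooth norm with all $\|u_i\|\le1$, and let $e$ be a unit vector in the first factor. Define $w_i$ and $Y$ as above, and define a bounded skew operator $A:E\to E^*$ by

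$$\langle A(r,a,a^*),(r',b,b^*)\rangle=b^*(a)-a^*(b).$$

Then $\langle A(w_i),w_n\rangle=\operatorname{sign}(i-n)$. Hence (14) holds on $Y$ by linearity and continuity, and the rest of the proof of Theorem 3.1 applies unchanged.
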